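\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\fim}{\mathcal{I}}
\newcommand{\efima}{\hat{\mathcal{I}}_{1}}
\newcommand{\efimb}{\hat{\mathcal{I}}_{2}}
\newcommand{\kurt}{\mathcal{K}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\T}{\top}

\title{A Short Proof of the Variance Formulas\\for Fisher Information Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of a neural network can be estimated from
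gradients or from Hessians of the log-likelihood. For networks with exponential
family output, Soen and Sun found the covariance tensors of both estimators in
closed form. We derive their two formulas in a few lines by centering the
log-likelihood before differentiating it. The proof needs the inequality
$s\le e^s-1$, the vanishing of a gradient at a maximum, and the bilinearity of
covariance. It does not use the moment identities of exponential families,
differentiation under the integral sign, or the Gauss--Newton expansion of the
Hessian. The formulas hold whenever the derivatives and moments in them exist,
even at points where the log-partition function has no gradient.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher information describes how strongly a probability distribution responds to
a small change of its parameters. For a model with log-likelihood
$\ell(\bm\theta)$, the Fisher information matrix (FIM) has entries
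$\fim^{ij}(\bm\theta)=\expect(\partial_i\ell\,\partial_j\ell)$, where
$\partial_i:=\partial/\partial\bm\theta_i$. In a large network this expectation
is commonly replaced by an average over $N$ independent draws from the model.
If their log-likelihoods are $\ell_1,\ldots,\ell_N$, the two usual choices are
\begin{equation}\label{eq:estimators}
\efima^{ij}=\frac1N\sum_{r=1}^N\partial_i\ell_r\,\partial_j\ell_r
\quad\text{and}\quad
\efimb^{ij}=-\frac1N\sum_{r=1}^N\partial^2_{ij}\ell_r .
\end{equation}

The central results of \citet{varfim}, their Theorems 4 and 6, give the
covariance between any two entries of either estimator.\footnote{Statement and
equation numbers of that paper refer to its arXiv reprint.} Their proof is
already elementary. It quotes the identities relating derivatives of the
log-partition function to moments, uses them to compute the gradient and the
Hessian of $\ell$, and then expands the covariances.

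How much of this preparation is needed? A covariance ignores non-random terms,
so there is no need to calculate them. We split the log-likelihood into its mean
and its fluctuation, a device familiar from likelihood theory
\citep{spokoiny}. The fluctuation is linear in the output of the network.
About the mean, we only need to know where it is largest.

The paper contains the following:
\begin{itemize}
\item A centered form of the log-likelihood, which serves both estimators
(Section~\ref{sec:model});
\item A self-contained proof of both covariance formulas, for all entries and
all sample sizes (Section~\ref{sec:cov}; the whole proof is
Appendix~\ref{app:main});
\item An account of the steps that are removed, with an example in which those
steps are unavailable and the formulas still hold (Section~\ref{sec:role}).
\end{itemize}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:con}
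concludes.

\section{Networks with Exponential Family Output}\label{sec:model}

This section sets up the model and records the identity on which the proof rests.

Following \citet{varfim}, we fix an input $\bm x$ and let the last layer
$\bm h_L(\bm\theta)\in\mathbb{R}^{n_L}$ of a network be the natural parameter of
an exponential family:
\begin{equation}\label{eq:model}
\ell(\bm\theta):=\log p(\bm y\mid\bm x,\bm\theta)
=\bm t^\T(\bm y)\,\bm h_L(\bm\theta)-F(\bm h_L(\bm\theta)),
\qquad
F(\bm h):=\log\int e^{\bm t^\T(\bm y)\bm h}\,\mu(\mathrm d\bm y).
\end{equation}
Here $\bm t$ is the sufficient statistic, $\mu$ is a base measure, and $F$ is the
log-partition function. The weights $\bm\theta$ range over an open set on which
$F(\bm h_L(\bm\theta))$ is finite. The architecture plays no part below, so
$\bm\theta\mapsto\bm h_L(\bm\theta)$ can be any map.

Let $\bm\theta_0$ be the point at which the FIM is estimated. \emph{All samples
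and expectations are taken under $p(\bm y\mid\bm x,\bm\theta_0)$, also when the
argument of $\ell$ varies.} Derivatives are evaluated at $\bm\theta_0$, and
$\bm h_L$ without an argument means $\bm h_L(\bm\theta_0)$. An index that occurs
once above and once below is summed. We take $\bm t$ to be integrable and put
\begin{equation}\label{eq:moments}
\bm\eta:=\expect\,\bm t,\qquad
\bm\delta:=\bm t-\bm\eta,\qquad
\fim_{ab}(\bm h_L):=\expect(\delta_a\delta_b),\qquad
\kurt_{abcd}(\bm t):=\expect(\delta_a\delta_b\delta_c\delta_d).
\end{equation}

Write $m(\bm\theta):=\expect\,\ell(\bm\theta)$ for the mean log-likelihood.
The only random quantity in \eqref{eq:model} is $\bm t$. Subtracting the
expectation therefore cancels $F$ and leaves
\begin{equation}\label{eq:centered}
\boxed{\;\ell(\bm\theta)=m(\bm\theta)+\bm h_L^a(\bm\theta)\,\delta_a\;}
\end{equation}
In this identity $m$ and $\bm h_L$ do not depend on $\bm y$, and $\bm\delta$ does
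not depend on $\bm\theta$.

\section{The Covariance of the FIM Estimators}\label{sec:cov}

For a random matrix $\hat\fim$, we write
$[\cov(\hat\fim)]^{ijkl}:=\cov(\hat\fim^{ij},\hat\fim^{kl})$. We first state the
exact formulas and then the norm bounds that follow from them.

\subsection{Covariance in closed form}

Parts (i) and (ii) below are Theorems 4 and 6 of \citet{varfim}. That paper
defines $\bm\eta$ as the gradient of $F$ and $\fim(\bm h_L)$ as the FIM of the
output family. Part (iii) shows that \eqref{eq:moments} agrees with those
definitions whenever they apply.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} and the estimators \eqref{eq:estimators}
with any $N\ge1$.
\begin{enumerate}
\item[(i)] If $\bm h_L$ and $\ell$ are differentiable at $\bm\theta_0$ and
$\bm t$ has finite 4th moments, then
\begin{align*}
[\cov(\efima)]^{ijkl}
&=\frac1N\,\cov(\partial_i\ell\,\partial_j\ell,\ \partial_k\ell\,\partial_l\ell)\\
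&=\frac1N\,
\partial_i\bm h_L^a\,\partial_j\bm h_L^b\,\partial_k\bm h_L^c\,\partial_l\bm h_L^d\,
\bigl(\kurt_{abcd}(\bm t)-\fim_{ab}(\bm h_L)\,\fim_{cd}(\bm h_L)\bigr).
\end{align*}
\item[(ii)] If $\bm h_L$ and $\ell$ are twice differentiable at $\bm\theta_0$ and
$\bm t$ has finite 2nd moments, then
\begin{equation*}
[\cov(\efimb)]^{ijkl}
=\frac1N\,\cov(-\partial^2_{ij}\ell,\ -\partial^2_{kl}\ell)
=\frac1N\,\partial^2_{ij}\bm h_L^a\,\partial^2_{kl}\bm h_L^b\,\fim_{ab}(\bm h_L).
\end{equation*}
\item[(iii)] If $F$ is finite near $\bm h_L$ and differentiable at $\bm h_L$, then
$\bm\eta=\nabla F(\bm h_L)$, and $\fim(\bm h_L)$ is the FIM with respect to the
natural parameter.
\end{enumerate}
\end{theorem}

Both formulas come from differentiating \eqref{eq:centered}. In the gradient,
$m$ drops out because $\bm\theta_0$ maximizes it. In the Hessian, $m$ contributes
a constant, which does not affect a covariance.

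\begin{remark}
The hypotheses of (i) and (ii) only ask that the derivatives and moments written
in the formulas exist. They are implicit in the original statements.
\end{remark}

\begin{remark}
If an estimator is averaged over $M$ fixed inputs with independently drawn
labels, its covariance is $M^{-2}$ times the sum of the $M$ tensors given by
Theorem~\ref{thm:main}.
\end{remark}

The next lemma is classical, and the proof of Theorem~\ref{thm:main} does not use
it. We include it because it confirms that the estimators and moments exist in
the usual setting. It also recovers the cumulant form of $\kurt(\bm t)$ in
\citet[Lemma 5]{varfim}.

\begin{lemma}\label{lem:regular}
If $F$ is finite near $\bm h_L$, then $\bm t$ has moments of all orders and $F$
is smooth near $\bm h_L$. Writing $\kappa_{abcd}$ for the 4th derivatives of $F$
at $\bm h_L$ and $\fim$ for $\fim(\bm h_L)$,
\begin{equation*}
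\kurt_{abcd}(\bm t)=\kappa_{abcd}+\fim_{ab}\fim_{cd}+\fim_{ac}\fim_{bd}+\fim_{ad}\fim_{bc}.
\end{equation*}
\end{lemma}

\begin{remark}
For such an output family, all of Theorem~\ref{thm:main} applies to every
feed-forward network with $C^2$ activations. It also applies to a ReLU network
when no pre-activation vanishes at $(\bm x,\bm\theta_0)$, since $\bm h_L$ is then
a polynomial near $\bm\theta_0$.
\end{remark}

\subsection{Covariance Bounds}

Let $\bm J$ be the $n_L\times\dim(\bm\theta)$ matrix with entries
$\partial_i\bm h_L^a$. Let $\bm H$ be the $n_L\times\dim(\bm\theta)^2$ matrix with
entries $\partial^2_{ij}\bm h_L^a$, its columns indexed by pairs $(i,j)$. We use
$s_{\max}$ for the largest singular value and $\Vert\cdot\Vert_F$ for the
Frobenius norm.

\begin{corollary}\label{cor:bounds}
Under the hypotheses of Theorem~\ref{thm:main}(i) and (ii), respectively,
\begin{align*}
\Vert\cov(\efima)\Vert_F&\le\frac1N\,s_{\max}(\bm J)^4\,
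\Vert\kurt(\bm t)-\fim(\bm h_L)\otimes\fim(\bm h_L)\Vert_F,\\
\Vert\cov(\efimb)\Vert_F&\le\frac1N\,s_{\max}(\bm H)^2\,\Vert\fim(\bm h_L)\Vert_F,
\end{align*}
where $(\fim\otimes\fim)_{abcd}:=\fim_{ab}\fim_{cd}$.
\end{corollary}

Since $s_{\max}(\cdot)\le\Vert\cdot\Vert_F$, these bounds imply Theorems 7 and 8
of \citet{varfim}.

\section{Role of the Log-Partition Function}\label{sec:role}

The original derivation and ours end in the same way: independence gives the
factor $1/N$, and bilinearity moves the network derivatives out of the
covariance. They differ in what comes before, as Table~\ref{tab:compare} shows.

\begin{table}[ht]
\caption{Steps needed before covariances are taken.}\label{tab:compare}
\medskip
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{varfim} & This paper\\
\midrule
$\nabla F=\expect\,\bm t$ &
Taken from the theory of exponential families, where it is usually proved by
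differentiating under the integral &
Replaced by one use of $s\le e^s-1$, and recovered as a special case\\
\addlinespace
$\nabla^2F=\cov(\bm t)$ &
Cited (Lemma 2); usually proved by a second such differentiation &
Not needed\\
\addlinespace
Derivatives of $\ell$ &
Chain and product rules through $F$, producing a Gauss--Newton term that is later
discarded (Eqs.~4 and 5) &
Linearity of differentiation in \eqref{eq:centered}\\
\bottomrule
\end{tabularx}
\end{table}

The saving comes from the choice of centering. In the original derivation
$\bm t$ is centered at $\nabla F(\bm h_L(\bm\theta))$, which moves with
$\bm\theta$ and must itself be differentiated. In \eqref{eq:centered} it is
centered at a fixed vector. As a result we never evaluate the mean of $\efimb$.
That this mean equals the FIM is a separate statement
\citep[Theorem 3]{varfim}, which we neither use nor reprove.

One might suspect that the identities for $\nabla F$ and $\nabla^2F$ are still
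being used implicitly. The following example, in which neither derivative
exists, rules this out.

\begin{proposition}\label{prop:example}
Let $\mu$ be the probability measure on $\mathbb{R}$ with density proportional to
$(1+y^2)^{-5}$. Take $\bm t(y)=(y,y^2)^\T$,
$\bm h_L(\theta)=(\theta,-\theta^2/2)^\T$ and $\theta_0=0$. Then $F$ has no
gradient at $\bm h_L(0)$, yet the hypotheses of Theorem~\ref{thm:main}(i) and
(ii) hold.
\end{proposition}

\section{Related Work}\label{sec:related}

The formulas in Theorem~\ref{thm:main} are due, in this form, to \citet{varfim}.
Their later paper \citep{vardiag} restates the diagonal case, refers to the
earlier proof, and develops eigenvalue bounds related to
Corollary~\ref{cor:bounds}. It also displays the diagonal of $\efimb$ with the
derivatives of $F(\bm h_L(\bm\theta))$ left unexpanded, which is close to our
treatment of that estimator. \citet{sun} computes the variance of a different
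estimator, based on Hutchinson's method. For a scalar parameter, \citet{guo} and
\citet{spall} compare the two estimators \eqref{eq:estimators} through the
central limit theorem.

For a fixed input, \eqref{eq:model} has the form of a curved exponential family.
In the one-parameter case, \citet{efron} computed the covariance matrix of the
first two derivatives of the log-likelihood, which contains the scalar case of
Theorem~\ref{thm:main}(ii). \citet{amari} developed the geometry for several
parameters. These treatments use the classical identities for $\nabla F$ and
$\nabla^2F$. The relation between moments and cumulants in
Lemma~\ref{lem:regular}, and its derivation by expanding a logarithm, are
textbook material \citep{mccullagh}.

Our tools are also known. That the true parameter maximizes the mean
log-likelihood is Gibbs' inequality, which underlies the consistency proof of
\citet{wald}. The closest precedent for our method is
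\citet[Sections 2.1 and 3.1]{spokoiny}. In studying maximum likelihood
estimation, he splits the log-likelihood into its mean and a stochastic
component, and notes that only the latter contributes to the gradient at the
maximizer of the mean. Our contribution is to observe that, for the model
\eqref{eq:model}, this splitting gives both covariance tensors with no further
calculation.

\section{Conclusion}\label{sec:con}

Once its mean is removed, the log-likelihood of a network with exponential family
output is the inner product of the network output with a centered random vector.
The entries of $\efima$ are quadratic forms in that vector, and the entries of
$\efimb$ are affine functions of it. The two covariance formulas of Soen and Sun
follow by bilinearity. The argument requires no derivative of the log-partition
function, and no regularity beyond what is needed to state the formulas.

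\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Defined\\
\midrule
$\efima,\ \efimb$ & Gradient and Hessian estimators & Eq.~\eqref{eq:estimators}\\
$\bm h_L,\ \bm t,\ F$ & Network output, sufficient statistic, log-partition function & Eq.~\eqref{eq:model}\\
$\bm\theta_0$ & Weights at which samples are drawn & Section~\ref{sec:model}\\
$\bm\eta,\ \bm\delta$ & Mean of $\bm t$ and deviation from it & Eq.~\eqref{eq:moments}\\
$\fim(\bm h_L),\ \kurt(\bm t)$ & 2nd and 4th moments of $\bm\delta$ & Eq.~\eqref{eq:moments}\\
$m(\bm\theta)$ & Mean of $\ell(\bm\theta)$ under $\bm\theta_0$ & Section~\ref{sec:model}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Averaging $N$ independent copies divides covariances by $N$, which gives the
first equality in (i) and in (ii). By \eqref{eq:centered},
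$m=\ell-\bm h_L^a\delta_a$ has as many derivatives at $\bm\theta_0$ as $\ell$ and
$\bm h_L$ both have.

(i) Apply $s\le e^s-1$ to $s=\ell(\bm\theta)-\ell(\bm\theta_0)$ and take
expectations:
\begin{equation*}
m(\bm\theta)-m(\bm\theta_0)
\le\expect\,\frac{p(\bm y\mid\bm x,\bm\theta)}{p(\bm y\mid\bm x,\bm\theta_0)}-1
=\int p(\bm y\mid\bm x,\bm\theta)\,\mu(\mathrm d\bm y)-1=0 .
\end{equation*}
So $\bm\theta_0$ maximizes $m$, hence $\partial_im=0$, and \eqref{eq:centered}
gives
\begin{equation}\label{eq:score}
\partial_i\ell=\partial_i\bm h_L^a\,\delta_a .
\end{equation}
Thus $\partial_i\ell\,\partial_j\ell
=\partial_i\bm h_L^a\,\partial_j\bm h_L^b\,\delta_a\delta_b$. The formula follows
by bilinearity, since
$\cov(\delta_a\delta_b,\delta_c\delta_d)=\kurt_{abcd}-\fim_{ab}\fim_{cd}$ by
\eqref{eq:moments}.

(ii) By \eqref{eq:centered}, $\partial^2_{ij}\ell$ is
$\partial^2_{ij}\bm h_L^a\,\delta_a$ plus the constant $\partial^2_{ij}m$. The
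formula follows by bilinearity, since $\cov(\delta_a,\delta_b)=\fim_{ab}$.

(iii) The derivation of \eqref{eq:score} used only first derivatives and the
integrability of $\bm t$. Apply it to the identity map on a neighborhood of
$\bm h_L$. It reads $\partial\ell/\partial\bm h_L=\bm\delta$, so the FIM with
respect to $\bm h_L$ is $\expect(\bm\delta\bm\delta^\T)=\fim(\bm h_L)$. By
\eqref{eq:model} the same gradient is $\bm t-\nabla F(\bm h_L)$, so
$\nabla F(\bm h_L)=\bm\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
By \eqref{eq:model},
$\expect\,e^{\bm v^\T\bm\delta}=\exp(F(\bm h_L+\bm v)-F(\bm h_L)-\bm v^\T\bm\eta)$.
Likewise $\expect\,e^{\bm v^\T\bm t}=\exp(F(\bm h_L+\bm v)-F(\bm h_L))$, and this
is finite on some cube $\Vert\bm v\Vert_\infty\le\varepsilon$. The sum of
$e^{\bm v^\T\bm t}$ over the corners of the cube dominates
$e^{\varepsilon\Vert\bm t\Vert_1}$, which is therefore integrable. Hence all
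moments of $\bm t$ are finite. Moreover, on the cube the power series of
$e^{\bm v^\T\bm\delta}$ is dominated by the integrable function
$e^{\varepsilon\Vert\bm\delta\Vert_1}$ and can be integrated term by term. So $F$
is analytic near $\bm h_L$. With $M_q:=\expect[(\bm v^\T\bm\delta)^q]$ we have
$M_1=0$ and
\begin{align*}
F(\bm h_L+\bm v)-F(\bm h_L)-\bm v^\T\bm\eta
&=\log\Bigl(1+\frac{M_2}{2}+\frac{M_3}{6}+\frac{M_4}{24}+\cdots\Bigr)\\
&=\frac{M_2}{2}+\frac{M_3}{6}+\frac{M_4-3M_2^2}{24}+\mathcal O(\Vert\bm v\Vert^5).
\end{align*}
The terms of degree four give $\kappa_{abcd}v^av^bv^cv^d=M_4-3M_2^2$. Thus the
two sides of the claimed identity are symmetric tensors with the same quartic
form, and so they are equal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bounds}}

\begin{proof}
View each 4D tensor as a matrix, with rows indexed by its first two indices and
columns by its last two. Both formulas of Theorem~\ref{thm:main} then take the
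form $N^{-1}\bm A^\T\bm C\bm A$. In (i), $\bm A$ is the Kronecker square of
$\bm J$, so that $s_{\max}(\bm A)=s_{\max}(\bm J)^2$, and
$\bm C=\kurt(\bm t)-\fim(\bm h_L)\otimes\fim(\bm h_L)$. In (ii), $\bm A=\bm H$
and $\bm C=\fim(\bm h_L)$. In both cases
$\Vert\bm A^\T\bm C\bm A\Vert_F\le s_{\max}(\bm A)^2\Vert\bm C\Vert_F$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
The density of $\mu$ decays polynomially, so $F(u,0)=\infty$ for every $u\ne0$.
Hence $F$ has no gradient at $\bm h_L(0)=\bm0$. At $\theta_0=0$ the law of $y$ is
$\mu$, which has a finite 8th moment, so $\bm t$ has finite 4th moments. Finally,
\begin{equation*}
e^{F(\bm h_L(\theta))}=\int g(\theta y)\,\mu(\mathrm dy),
\qquad g(s):=e^{s-s^2/2}.
\end{equation*}
The functions $g$, $g'$ and $g''$ are bounded, and $\expect\,y^2<\infty$. By
dominated convergence the integral is a positive $C^2$ function of $\theta$.
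Therefore $\ell$ is $C^2$, as is $\bm h_L$.
\end{proof}

The conclusion of Theorem~\ref{thm:main} can be checked by hand here. Since
$\expect\,y=0$ and $g''(0)=0$, the first two derivatives of $F(\bm h_L(\theta))$
vanish at $0$. Both estimators then equal $N^{-1}\sum_r y_r^2$, and both formulas
give its variance $\var(y^2)/N$.

\end{document}
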